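# Another Piece of CAKE: The 6/7 Law of Counterfactual Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

CAKE chooses among equivalent database kernels by smoothing past latencies at a fixed bandwidth. Whenever a confidence test fails, it runs every kernel and stores the result. We determine what this loop does when it is left running on $T$ morsels. With two kernels and a polynomial decision boundary, in any dimension, almost every run that beats the best static kernel stores $\Theta(T^{6/7})$ counterfactuals. The loop also removes its own smoothing bias: it learns a threshold with regret $\Theta(T^{6/7})$, and with one feature we obtain the leading constant. With three kernels this self-correction fails, and regret is almost surely linear at every bandwidth. Two small changes give regret $O(T^{3/5}\log T)$ for any number of kernels on one feature.

## 1 Introduction

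An engine with two ways to filter a morsel can learn which is faster by occasionally running both. CAKE, due to Zhao and Marcus [1], builds a dispatcher on this idea. It estimates each kernel's latency from nearby records in a history buffer. If one kernel is significantly faster, CAKE runs it and records nothing. Otherwise it runs all kernels and appends a record.

The consistency argument in [1] treats a morsel whose latency gap exceeds an $O(h)$ smoothing bias, where $h$ is the bandwidth. It takes the growth of the history as given. But CAKE itself decides whether the history grows, and where. We therefore ask: **if CAKE is left running, how many counterfactuals does it execute, and which policy does it reach?** There are two obstacles to an answer.

**Challenge 1: The history selects itself.** An independent history of size $n$ would suggest an undecided band of width $n^{-1/2}$ around a biased boundary, and hence $T^{2/3}$ counterfactuals. In fact new records fall inside the band, which flattens the estimate. Informally, a history of width $\omega$ gives an estimate of slope $\omega^2$, so the band satisfies $\omega\cdot\omega^2\approx n^{-1/2}$. Then $\omega\approx n^{-1/6}$ and $n\approx T^{6/7}$. We prove this by viewing CAKE as a perceptron with margin of order $\sqrt n$.

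**Challenge 2: Confident errors go unobserved.** CAKE never checks a confident decision, and its bandwidth never shrinks. A consistency proof must show that the loop keeps a boundary alive and moves it to the right place.

Our contributions are the following.

- We prove the $T^{6/7}$ law for two kernels in every dimension (Theorem 1).
- We show that CAKE learns a threshold *at a fixed bandwidth* (Theorem 2). With one feature, it makes finitely many wrong confident decisions, and we find the leading constant of its regret (Theorem 3).
- We show that a third kernel makes regret linear for every hyperparameter setting (Theorem 4). Each task evaluated in [1] has exactly two kernels.
- We give a variant with regret $O(T^{3/5}\log T)$ for any number of kernels on one feature (Theorem 5).

Section 2 gives the model and Section 3 the results and proofs. Section 4 covers related work, and Section 5 concludes.

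## 2 System Model

**Morsels and kernels.** Morsel $t$ has features $q_t\in X=[0,1]^d$ and latencies $Y_{t,1},\dots,Y_{t,K}\in[\ell,B]$, where $\ell>0$. Morsels are i.i.d., and their features have a density $\rho$ bounded above and away from zero. The means $f_k(x)=\mathbb E[Y_k\mid q=x]$ are Lipschitz, and $\operatorname{Var}(Y_k\mid q=x)\ge\sigma^2>0$. Latencies on the same morsel may be dependent.

**Decision rule.** We study the CLT version used in practice [1, Algorithm 2], with an unbounded buffer. Its parameters are the bandwidth $h$, the critical value $z>0$, and $N=N_{\min}\ge1$. Put
$$w(x,x')=e^{-\|x-x'\|^2/h^2}\ge\kappa:=e^{-d/h^2}.$$
Given records $(x_i,y_i)_{i\le n}$, let $W_n(x)=\sum_i w(x_i,x)$. Let $\hat\mu_k(x)$ and $s_k^2(x)$ be the mean and variance of the $y_{i,k}$ under the weights $w(x_i,x)/W_n(x)$. CAKE runs kernel $k$ alone if
$$N_{\rm eff}:=\frac{W_n^2}{\sum_i w(x_i,x)^2}>N
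\quad\text{and}\quad
\hat\mu_j-\hat\mu_k>z\sqrt{\frac{s_j^2+s_k^2}{n}}\ \ \text{for all }j\ne k. \tag{1}$$
If no kernel qualifies, or if $n=0$, it explores. Since $\kappa n\le W_n\le N_{\rm eff}\le n$, the first $N$ morsels are explored, and the first condition is automatic once $n>N/\kappa$.

In *state $n$*, meaning with $n$ records, let $X_{n,k}$ be the set where $k$ runs alone. Let $E_n$ be the exploration set and $p_n=\int_{E_n}\rho$. The next record's features are drawn from $\rho$ conditioned on $E_n$.

**Regret.** Let $n_T$ be the history size after $T$ morsels. As in [1], every executed kernel is paid for:
$$R_T=\sum_{t\le T}\Big(\sum_{k\text{ run at }t}f_k(q_t)-\min_k f_k(q_t)\Big).$$
Write $r_n$ for the expected regret of one round in state $n$, and $r_*$ for that of the best static kernel.

We write $|A|$ for volume, and $c,C$ for positive constants that may change between lines. In almost-sure asymptotic statements, $n$ is large and constants may depend on the run.

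### 2.1 Basic Tools

We use *Lévy's law* in Freedman's form [2]. For adapted $Z_t\in[0,C]$, almost surely the partial sums of $Z_t$ and of $\mathbb E[Z_t\mid\text{past}]$ either both converge or have ratio tending to one.

**Lemma 1.** Let $Z_i(x)$, $x\in X$, be martingale differences along the records, uniformly bounded and uniformly Lipschitz in $x$. For $m\ge2$, with probability at least $1-1/m$,
$$\sup_x\Big|\sum_{j<i\le n}Z_i(x)\Big|\le C\sqrt{(n-j)\log n}\qquad\text{for all }n\ge m,\ 0\le j<n.$$

**Proof.** Set $Z_i=0$ if record $i$ is never stored. Apply Azuma's inequality on a grid of spacing $1/n$, which costs $O(1)$ in discretization error. Take a union bound over the grid, $j$ and $n$. ∎

We apply this lemma to finitely many families. Almost surely all the resulting bounds hold for large $n$. Call a run *regular* if they hold for all $n\ge N$. This has probability at least $1-C/N$, and the constants in the bounds do not depend on $N$.

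**Lemma 2.** Almost surely, $c\le s_k^2\le B^2$ on $X$ for large $n$. On regular runs with $N$ large, this holds for all $n\ge N$.

**Proof.** Write $y_{i,k}=f_k(x_i)+\varepsilon_i$. Apply Lemma 1 to $\varepsilon_i$, to $f_k(x_i)\varepsilon_i$, and to the centered $\varepsilon_i^2$. The unweighted variance of the $y_{i,k}$ is then at least $\sigma^2-C\sqrt{\log n/n}$. Each normalized weight is at least $\kappa/n$, so $s_k^2$ is at least $\kappa$ times this variance. ∎

**Lemma 3.** Almost surely, if the history stops growing, CAKE runs one fixed kernel from then on.

**Proof.** The final state has $p_n=0$, so the closures of the $X_{n,k}$ cover $X$. Suppose at least two of these sets are nonempty. By connectedness, some $x$ lies in the closures of $X_{n,j}$ and $X_{n,k}$ with $j\ne k$. Then $\hat\mu_j(x)=\hat\mu_k(x)$. The function $\hat\mu_j-\hat\mu_k$ takes both signs, so the stored latencies vary and $s_j^2(x)+s_k^2(x)>0$. Thus (1) fails for $k$ near $x$, a contradiction. ∎

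## 3 CAKE in Closed Loop

Sections 3.1–3.3 treat two kernels. Section 3.4 adds a third, and Section 3.5 gives the repair.

### 3.1 Two Kernels Form a Perceptron

Let $g=f_1-f_2$, and write the observed gap as $D_i=y_{i,1}-y_{i,2}=g(x_i)+\varepsilon_i$. The confidence test in (1) fails exactly when
$$|F_n(x)|\le\theta_n(x),\qquad F_n=\sum_{i\le n}D_i\,w(x_i,\cdot),\qquad \theta_n=zW_n\sqrt{\frac{s_1^2+s_2^2}{n}}. \tag{2}$$
Always $\theta_n\le C\sqrt n$, and Lemma 2 gives $\theta_n\ge c\sqrt n$.

**Theorem 1 (The 6/7 law).** Suppose that $g$ takes both signs, that $\Pr(|g(q)|\le\epsilon)\le C\epsilon$ for all $\epsilon>0$, and that some polynomial $P$ satisfies $Pg\ge g^2$ on $X$. For every $h,z,N$, the following hold almost surely.

- **(a)** $\sum_{i\le n}g(x_i)^2=O(n^{2/3})$ and $n_T=O(T^{6/7})$.
- **(b)** $R_T=\Omega(T^{6/7})$. If $\limsup R_T/T<r_*$, then $n_T=\Theta(T^{6/7})$.
- **(c)** Fix $\delta>0$ and a closed box $Q\subseteq X$ on which $g$ has no zero. Only $O(T^{5/7})$ of the first $T$ rounds have $|X_{n,k}\cap Q|\ge\delta$ for both $k=1,2$.

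The polynomial condition holds for every polynomial $g$. It also holds for every Lipschitz $g$ whose sign is determined by the side of a hyperplane or sphere. Part (c) says that CAKE does not maintain a boundary in the wrong place.

**Proof.** If the history is finite, Lemma 3 gives linear regret with $\liminf R_T/T\ge r_*$, and all claims follow. Assume it is infinite.

*Step 1: The perceptron bound.* Define $\Phi(x)\in\ell^2$, indexed by multi-indices, by
$$\Phi_\alpha(x)=\sqrt{(2/h^2)^{|\alpha|}/\alpha!}\;x^\alpha e^{-\|x\|^2/h^2}.$$
Then $\langle\Phi(x),\Phi(x')\rangle=w(x,x')$, so $\|\Phi\|=1$ and $\Phi$ is $(\sqrt2/h)$-Lipschitz. With $A_n=\sum_{i\le n}D_i\Phi(x_i)$, we have $F_n=\langle A_n,\Phi\rangle$.

Put $\Gamma_n=\sum_{i\le n}g(x_i)^2$. Expanding the norm gives
$$\|A_n\|^2=\sum_{i\le n}\big(2g(x_i)F_{i-1}(x_i)+2\varepsilon_iF_{i-1}(x_i)+D_i^2\big).$$
By (2), $|F_{i-1}(x_i)|\le C\sqrt i$ once $i-1>N/\kappa$. Cauchy–Schwarz on the first term and Azuma's inequality on the second yield
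$$\|A_n\|^2\le Cn\sqrt{\Gamma_n}+O(n\sqrt{\log n}).$$

The function $u(x)=P(x)e^{(d-\|x\|^2)/h^2}$ satisfies $ug\ge g^2$. It equals $\langle U,\Phi(x)\rangle$ for a finitely supported $U$. Therefore
$$\Gamma_n\le\langle U,A_n\rangle-\sum_{i\le n}\varepsilon_iu(x_i)\le C\|A_n\|+O(\sqrt{n\log n}).$$
Together these give $\|A_n\|^2\le Cn\|A_n\|^{1/2}+o(n^{4/3})$. Hence
$$\|A_n\|,\quad \Gamma_n,\quad \operatorname{Lip}(F_n)\quad\text{are all }O(n^{2/3}). \tag{3}$$

*Step 2: Part (a).* By Hoeffding's inequality, $O(T^{6/7})$ of the first $T$ morsels have $|g|\le T^{-1/7}$. At most $T^{2/7}\Gamma_{n_T}$ records have a larger gap. So $n_T\le CT^{6/7}+CT^{2/7}n_T^{2/3}$, which gives $n_T=O(T^{6/7})$.

*Step 3: Every boundary is thick.* Let $Q\subseteq X$ be a box and $\varphi$ a Lipschitz function. Changing one coordinate at a time gives
$$\iint_{Q\times Q}|\varphi(x)-\varphi(x')|\le\sqrt d\int_Q\|\nabla\varphi\|.$$
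Take $\varphi$ to be $F_n/\min_X\theta_n$, clipped to $[-1,1]$. It equals $-1$ on $X_{n,1}$ and $1$ on $X_{n,2}$. Its gradient vanishes outside $E_n$ and is $O(n^{1/6})$ by (3). Thus, uniformly in $Q$,
$$|E_n\cap Q|\ge c\,n^{-1/6}\,|X_{n,1}\cap Q|\,|X_{n,2}\cap Q|. \tag{4}$$

*Step 4: Part (b).* Call a state *balanced* if both $|X_{n,k}|\ge\delta$. In an unbalanced state, one kernel is executed everywhere outside a set of volume at most $\delta$, so $r_n\ge r_*-C\delta$.

Suppose a fixed positive fraction of the first $T$ rounds are balanced. Then (4) and Lévy's law give $n_T\ge cTn_T^{-1/6}$, that is, $n_T\ge cT^{6/7}$.

Take $\delta$ small. For each large $T$, either half the rounds are unbalanced and $R_T\ge cT$, or half are balanced and $R_T\ge\ell n_T\ge cT^{6/7}$. If $\limsup R_T/T<r_*$, choose $\delta$ so that $r_*-C\delta$ exceeds this limit. A fixed positive fraction of rounds is then balanced for all large $T$.

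*Step 5: Part (c).* By (4), each such round stores a record in $Q$ with probability at least $cn_T^{-1/6}$. By (3), $Q$ contains $O(n_T^{2/3})$ records. Lévy's law bounds the number of these rounds by $O(n_T^{5/6})=O(T^{5/7})$. ∎

### 3.2 Learning a Threshold at Fixed Bandwidth

Theorem 1 allows CAKE to lose its boundary altogether. We now show that this is unlikely when one feature, such as selectivity, determines the better kernel.

Write $x=(a+\xi,v)$, where $a\in(0,1)$ and $v$ holds the other features. A *threshold instance* is one in which $g(x)$ has the sign of $\xi$ and $|g(x)|\ge c|\xi|$. Theorem 1 applies with $P=C\xi$.

**Theorem 2 (Consistency).** For every threshold instance there is $h_0>0$ with the following property. For each fixed $h\le h_0$ and $z>0$, with probability at least $1-C/N$,
$$n_T=\Theta(T^{6/7})\qquad\text{and}\qquad R_T=\Theta(T^{6/7}).$$

**Proof.** Take a regular run with $N$ large. Constants in Steps 1 and 2 do not depend on $N$ or on the run. Put $\epsilon_0=\min(a,1-a)/2$, $V_n=\sum_{i\le n}\xi_i^2$, and
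$$H_n(\xi,v)=e^{\xi^2/h^2}F_n(a+\xi,v)=\sum_{i\le n}D_i\,e^{(2\xi\xi_i-\xi_i^2)/h^2}w(v_i,v).$$
The test fails when $|H_n|\le\Theta_n:=e^{\xi^2/h^2}\theta_n$, and $\Theta_n\asymp\sqrt n$.

Let $\bar H_n$ be the same sum with $g(x_i)$ in place of $D_i$. By Lemma 1, $H_n-\bar H_n$ and its first two $\xi$-derivatives are bounded by $C\sqrt{n\log n}$. Since $g(x_i)\xi_i\asymp\xi_i^2$,
$$cV_n\le\partial_\xi\bar H_n\le CV_n,\qquad|\partial_\xi^2\bar H_n|\le CV_n. \tag{5}$$
These bounds hold however the records were selected.

*Step 1: $V_n\ge c_1n^{2/3}$ in every state $n\ge N$ that is reached.* The first $N$ records are i.i.d., so $V_N\ge c_0N$. This covers $n\le N^{3/2}$.

For larger $n$ we use induction, and may assume $V_n\le n^{2/3}$. Every $j\in[n/2,n)$ exceeds $N/\kappa$. By (5) and the induction hypothesis,
$$n^{3/5}\le\partial_\xi H_j\le Cn^{2/3}.$$

Consider the slice of $E_j$ at a fixed $v$. If it has no point with $|\xi|\le\epsilon_0$, then $\xi^2\ge\epsilon_0^2$ throughout it. Otherwise $H_j(\cdot,v)$ has a zero within $Cn^{-1/10}$ of such a point. The slice then contains an interval of length $cn^{-1/6}$ around that zero. On any set of length $m$, the average of $\xi^2$ is at least $m^2/12$.

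In both cases the conditional mean of $\xi_{j+1}^2$ is at least $cn^{-1/3}$. Summing over $j$ and using Lemma 1 gives $V_n\ge c_2n^{2/3}$, with $c_2$ independent of $c_1$. Take $c_1=\min(1,c_0,c_2)$.

*Step 2: The boundary survives.* Call a record *forced* if $N_{\rm eff}\le N$ when it is stored. For $h\le1$, split $X$ into at most $(2\sqrt d/h)^d$ cells of diameter at most $h$. In a cell holding more than $eN$ records, $N_{\rm eff}\ge W_n>N$. So at most $MN$ records are forced, where $M=4(2\sqrt d/h)^d$.

Let $\xi_+=1-a$. For $x=(a+\xi,v')$, define
$$\psi(x,v)=g(x)\,e^{-\xi^2/h^2}\big(e^{2\xi_+\xi/h^2}-1\big)\,w(v',v)\ \ge\ c\xi^2.$$
Then $\bar H_n(\xi_+,v)=\bar H_n(0,v)+\sum_{i\le n}\psi(x_i,v)$.

Integrating only over $\xi\ge\xi_+/2$ and $\|v'-v\|\le h$ gives
$$\mathbb E\,\psi(q,v)\ge c'h^{d-1}\big(e^{3\xi_+^2/(4h^2)}-1\big),$$
with $c'$ independent of $h$ and $v$. Choose $h_0$ so that this is at least $4BM$ for all $h\le h_0$. The first $N$ records then give $\sum_{i\le n}\psi(x_i,v)\ge2BMN$ for every $v$ and every $n\ge N$.

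Let $\tau\le n$ be the last unforced record with $\xi_\tau<0$, and take $v=v_\tau$. Then $\tau-1>N$, and the test failed at $x_\tau$. By the monotonicity in (5),
$$\bar H_{\tau-1}(0,v)\ge\bar H_{\tau-1}(\xi_\tau,v)\ge-C\sqrt{n\log n}.$$
From then on, only record $\tau$ and forced records can lower $\bar H(0,v)$, each by at most $B$. Thus
$$\bar H_n(0,v)\ge-BMN-C\sqrt{n\log n}.$$
If no such $\tau$ exists, this holds for every $v$. In either case Step 1 gives
$$H_n(\xi_+,v)\ge\tfrac12\sum_{i\le n}\psi(x_i,v)-C\sqrt{n\log n}\ge cn^{2/3}.$$

Symmetrically, after decreasing $h_0$ if needed, $H_n\le-cn^{2/3}$ somewhere on the face $\xi=-a$. So $F_n$ has a zero in every state $n\ge N$. Hence $p_n>0$, and the history is infinite.

*Step 3: Wrong decisions are cheap.* By Step 2 and the Lipschitz bound in (3), $|X_{n,2}\cap\{\xi\ge\epsilon_0\}|\ge c$ for large $n$. Apply (4) to $Q=\{\xi\ge\epsilon\}$ and integrate over $\epsilon\in(0,\epsilon_0)$. Since $g\le C\min(\xi,\epsilon_0)$ for $\xi>0$,
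$$\int_{X_{n,1}\cap\{\xi>0\}}g\,\rho\le Cn^{1/6}\int_{E_n}|\xi|\,\rho.$$
The side $\xi<0$ is symmetric. By Lévy's law and (3), the total regret of wrong confident decisions is
$$O\Big(n_T^{1/6}\sum_{i\le n_T}|\xi_i|\Big)=O\big(n_T^{1/6}\sqrt{n_TV_{n_T}}\big)=O(n_T).$$
Exploration costs at most $Bn_T$. So $R_T=O(n_T)$, and Theorem 1 completes the proof. ∎

### 3.3 The Leading Constant

**Theorem 3 (Exact law).** In Theorem 2, let $d=1$. Suppose that $g'$ and $\rho$ are Lipschitz and that the conditional variances are continuous at $a$. Put
$$\sigma_a^2=\operatorname{Var}(Y_1\mid a)+\operatorname{Var}(Y_2\mid a),\qquad \omega=\Big(\frac{z\sigma_ah^2}{g'(a)}\Big)^{1/3}.$$
With probability at least $1-C/N$, the following hold.

- **(a)** For large $n$, the estimated boundary is a single point $a+\zeta_n$, with $\zeta_n=O(n^{-1/3}\sqrt{\log n})$.
- **(b)** For large $n$, $E_n$ is an interval containing $a$, with half-width asymptotic to $\omega n^{-1/6}$. Only finitely many confident decisions are wrong.
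- **(c)** $n_T\sim\big(\tfrac73\rho(a)\,\omega\,T\big)^{6/7}$ and $R_T\sim f_1(a)\,n_T$.

**Proof.** We stay on the runs of Theorem 2, where $V_n\asymp n^{2/3}$.

*Step 1: The shape of $E_n$.* By (5), $H_n'\asymp n^{2/3}$ and $H_n''=O(n^{2/3})$. Since $H_n$ changes sign, it has a unique zero $\zeta_n$. The functions $W_n/n$ and $s_k^2$ have bounded derivatives, so Lemma 2 gives $\Theta_n'=O(\sqrt n)$.

Thus $H_n\pm\Theta_n$ are increasing, and $E_n$ is an interval of length $O(n^{-1/6})$ containing $a+\zeta_n$. If $|\zeta_n|\le\epsilon_0$, Taylor expansion places its endpoints at
$$a+\zeta_n\pm\omega_n+O(n^{-1/3}),\qquad \omega_n=\frac{\Theta_n(\zeta_n)}{H_n'(\zeta_n)}\asymp n^{-1/6}. \tag{6}$$

*Step 2: A restoring force.* Let $S_n=H_n(0)$. Its sign is opposite to that of $\zeta_n$, and $|S_n|\asymp n^{2/3}|\zeta_n|$. Its expected increment $m_n$ is the conditional mean of $\phi(\xi_{n+1})$, where $\phi(\xi)=g(a+\xi)e^{-\xi^2/h^2}$.

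If $|\zeta_n|\le\epsilon_0$, then (6) and the smoothness of $\phi$ and $\rho$ give $m_n=\phi(\zeta_n)+O(n^{-1/3})$. Otherwise $m_n=\phi(\zeta_n)+o(1)$ with $|\phi(\zeta_n)|\ge c$. In both cases
$$\operatorname{sign}(S_n)\,m_n\le-c\,n^{-2/3}|S_n|+Cn^{-1/3}.$$

Put $L=n^{1/3}\sqrt{\log n}$. For $j\in[n/2,n]$, the inequality $S_j>L$ implies $m_j\le-cLn^{-2/3}$. If $S_j>L$ throughout this range, Lemma 1 gives
$$S_n\le Cn^{2/3}-cLn^{1/3}+C\sqrt{n\log n}<0,$$
which is impossible. Starting from the last $j$ in the range with $S_j\le L$, we obtain
$$S_n\le L+C+\max_{m\ge0}\big(C\sqrt{m\log n}-cmLn^{-2/3}\big)=O(L).$$
The bound on $-S_n$ is symmetric, which proves (a).

In particular $\zeta_n=o(\omega_n)$, so $a\in E_n$. Outside $E_n$, the functions $F_n$ and $g$ therefore have the same sign. Wrong confident decisions occur in only finitely many states, each lasting finitely many rounds.

*Step 3: The constant.* We now have $\xi_n\to0$. Hence $W_n(a+\zeta_n)\sim n$, and weighted moments at $a+\zeta_n$ differ from unweighted ones by $o(1)$. Lemma 1 and continuity give
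$$\Theta_n(\zeta_n)\sim z\sigma_a\sqrt n,\qquad H_n'(\zeta_n)\sim\frac{2g'(a)}{h^2}V_n,\qquad\text{so}\qquad\omega_n\sim\frac{\omega^3\sqrt n}{2V_n}.$$

Let $\bar V_n$ be the sum of the conditional means of $\xi_1^2,\dots,\xi_n^2$. Then $\bar V_n\sim V_n$ by Lemma 1, and (6) gives
$$\bar V_{n+1}-\bar V_n\sim\frac{\omega_n^2}{3}\sim\frac{\omega^6n}{12\,\bar V_n^2}.$$
So $\bar V_{n+1}^3-\bar V_n^3\sim\omega^6n/4$. Summing gives $V_n\sim\omega^2n^{2/3}/2$, and therefore $\omega_n\sim\omega n^{-1/6}$. This proves (b), and shows $p_n\sim2\rho(a)\omega n^{-1/6}$.

By Lévy's law, $\bar n_T=\sum_{t<T}p_{n_t}$ is asymptotic to $n_T$. Hence
$$\bar n_{T+1}^{7/6}-\bar n_T^{7/6}\to\tfrac73\rho(a)\omega,$$
which gives the formula for $n_T$. Finally, record $i$ costs regret $\max_kf_k(x_i)$, which tends to $f_1(a)$. ∎

**When has CAKE converged?** One signal proposed in [1] for compiling the policy into a tree is a long period without exploration. In the setting of Theorem 3, the mean length of such periods grows only as $T^{1/7}$, even after the last wrong decision. By Lemma 3, a permanent stop means that CAKE has collapsed to one kernel. Since each decision scans the history, uncompiled inference takes $\Theta(T^{13/7})$ time in total.

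### 3.4 Three Kernels

With two kernels, records gather where the gap is zero, so they contribute little bias. With three, a record stored at one boundary has a nonzero gap for the pair that meets at the other.

**Theorem 4 (Inconsistency).** Let $d=1$, $K=3$ and $0<a<b<1$. Suppose that $g=f_1-f_2$ is a threshold instance at $a$, and that $\tilde g=f_2-f_3$ is one at $b$. For every $h,z,N$, almost surely $\liminf R_T/T>0$.

For example, this covers any three linear cost functions that are each strictly best on an interval.

**Proof.** By Lemma 3 we may assume the history is infinite. Put $G_n=\hat\mu_1-\hat\mu_2$ and $\tilde G_n=\hat\mu_2-\hat\mu_3$. These functions are $C$-Lipschitz. Define
$$e_n=|G_n(a)|+|\tilde G_n(b)|,\qquad u_n=\min_{x\in\{a,b\}}\frac1n\sum_{i\le n}(x_i-x)^2.$$
Both quantities change by $O(1/n)$ per record.

*Step 1: What low regret requires.* Suppose $|G_n(a)|=\eta$. Then $G_n$ has the wrong sign on an interval of length $c\eta$ adjacent to $a$. The best kernel does not run alone there, which costs at least $c|x-a|$. The same holds at $b$, so
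$$r_n\ge ce_n^2. \tag{7}$$

Next, Lemma 1 gives $|\tilde G_n(x)-\tilde g(a)|\le\frac Cn\sum_i|x_i-a|+o(1)$ uniformly in $x$. If the history is concentrated near $a$, then $\tilde G_n<0$ everywhere and kernel 3 never runs alone. Concentration near $b$ similarly excludes kernel 1. Hence there are $u,r_0>0$ such that $r_n\le r_0$ implies $u_n\ge2u$.

*Step 2: Where accurate states explore.* Call a state *accurate* if $u_n\ge u$ and $e_n\le\eta$, where $\eta$ is a small constant. In such a state, (5) shows that the function $H_n$ for kernels 1 and 2 has slope at least $cn$. Also $|H_n(0)|\le\eta n$. So $G_n$ has a zero $a_n$ within $C\eta$ of $a$, has the sign of $x-a_n$, and satisfies $|G_n(x)|\ge c|x-a_n|$. The same holds for $\tilde G_n$, with a zero $b_n$ near $b$.

At an explored point, some other kernel's estimate is within $C/\sqrt n$ of the lowest one. If this pair is $\{1,2\}$ or $\{2,3\}$, the point is within $C/\sqrt n$ of $a_n$ or $b_n$. The pair $\{1,3\}$ would require both $G_n\le C/\sqrt n$ and $\tilde G_n\ge-C/\sqrt n$, which is impossible because $b_n-a_n\ge c$. Conversely, Lemma 2 shows that all points within $c/\sqrt n$ of $a_n$ are explored. Thus
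$$p_n\asymp n^{-1/2}\quad\text{in accurate states.} \tag{8}$$

*Step 3: Accuracy cannot persist.* Let
$$\chi(x)=g(x)w(x,a)-\tilde g(x)w(x,b),\qquad\Psi_n=\sum_{i\le n}\chi(x_i).$$
Both $\chi(a)$ and $\chi(b)$ are positive. Fix $\eta$ so small that $\chi\ge\gamma>0$ on $E_n$ in all large accurate states. By Lemma 1,
$$\Psi_n=W_n(a)G_n(a)-W_n(b)\tilde G_n(b)+o(n),\qquad\text{so}\qquad|\Psi_n|\le ne_n+o(n).$$

Choose $\delta>0$ such that $u_n\ge2u$ and $e_n\le\eta/2$ make every state in $[(1-\delta)n,n]$ accurate. By (7), choose $\epsilon\le r_0$ such that $r_n\le\epsilon$ implies $e_n\le\min(\eta/2,\gamma\delta/8)$. Call a state *cheap* if $r_n\le\epsilon$.

Let $n$ be large and cheap, and put $J_n=[(1-\delta)n,(1-\delta/2)n]$. Every $j\in J_n$ is accurate and satisfies
$$\Psi_j\le\Psi_n-\gamma\delta n/2\le-\gamma\delta n/4.$$
Hence $e_j\ge\gamma\delta/8$, and $r_j\ge c$ by (7).

*Step 4: Counting rounds.* Let $L_j$ be the number of rounds spent in state $j$. It is conditionally geometric, so $p_jL_j$ has mean one and variance at most one. The martingale strong law gives $\sum_{j\le n}p_jL_j\sim n$.

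Let $n$ be the last cheap state reached by time $T$, and suppose it is large. By (8), cheap states have occupied $O(n^{3/2})$ rounds. The states in $J_n$ have occupied $\Omega(n^{3/2})$ rounds, each with expected regret at least $c$.

Put $\bar R_T=\sum_{t<T}r_{n_t}$. Cheap states thus account for at most $C\bar R_T+O(1)$ rounds, a bound that also holds if no large cheap state has occurred. The other states account for at most $\bar R_T/\epsilon$ rounds. So $\bar R_T\ge cT$, and Lévy's law finishes the proof. ∎

### 3.5 Optimization: Pairwise, Thinned Histories

The proofs suggest two changes. Separate histories keep records from one boundary away from another. Thinning reduces the cost of exploration while preserving the law of the stored records.

> **Algorithm 1.** Keep one history for each pair of kernels. On each morsel:
>
> 1. Apply the two-kernel rule (1) to each pair's history. If a pair with $n$ records asks to explore, accept with probability $(n+1)^{-1/2}$. Run both kernels of each accepted pair, and append the record to that pair's history only.
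> 2. If nothing has run, make kernel 1 the champion. For $k=2,\dots,K$, replace the champion by $k$ if their pair's estimate favors $k$. Run the final champion.

**Theorem 5 (Repair).** Let $d=1$ and let $K$ be arbitrary. Suppose each pair's gap either never vanishes or, up to order, satisfies the hypotheses of Theorem 3. For each sufficiently small fixed $h$, with probability at least $1-C/N$, Algorithm 1 stores $O(T^{3/5})$ records and has regret $O(T^{3/5}\log T)$.

**Proof.** The acceptance probability does not depend on the morsel. Each pair's record sequence therefore has the same law as under two-kernel CAKE. We take a union bound over pairs.

If a gap never vanishes, say $g\ge c$, then regular runs have $F_n\ge cn-C\sqrt{n\log n}>\theta_n$ for all $n\ge N$. That pair stops exploring, with the correct sign.

For a crossing pair, Theorem 3 gives an exploration probability of order $n^{-1/6}n^{-1/2}=n^{-2/3}$. As in its last step, Lévy's law gives $n_t\asymp t^{3/5}$. Exploring rounds therefore cost $O(T^{3/5})$ in total.

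The champion's regret is at most the sum of $|g(q)|$ over the pairs whose estimate has the wrong sign. Indeed, the best kernel can lose, and a later replacement can raise the champion's mean latency, only through such a pair. A crossing pair has the wrong sign only between $a$ and $a+\zeta_n$. Its expected contribution in round $t$ is
$$O(\zeta_n^2)=O(n^{-2/3}\log n)=O(t^{-2/5}\log t).$$
Sum over $t$ and apply Lévy's law. ∎

## 4 Related Work

Apart from [1], the closest work is that of Mussmann and Liang [3], who explained why the sampling bias of uncertainty sampling can help. They view a parametric learner as descending a smoothed zero-one loss. At a fixed sampling scale they prove convergence to stationary points, assuming that sampling does not stop. In our setting the band is set by the learner's own test. For threshold instances we prove that sampling continues, identify the limit, and find the exact rate. Harmful sampling bias is also well known [4]. Theorem 4 is an almost-sure form of it that does not depend on a poor initial sample.

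Dasgupta [5] and Goetz and Tewari [6] prove consistency of local averaging under active learning by keeping some sampling everywhere and letting neighborhoods shrink. Theorem 2 needs neither. Rates are known for selective samplers built on linear predictors [7, 8, 9], and query schedules for such predictors have recently been optimized in a high-dimensional limit [10]. Those works use different query rules and updates.

Several of our tools are classical. The two inequalities behind (3) follow Novikoff's perceptron argument [11] in its kernel form [12], using the Gaussian feature map of [13]. Margins that depend on the number of updates appear in Gentile's ALMA [14]. The monotonicity in (5) reflects total positivity of the Gaussian weight [15], and the restoring force in Theorem 3 is of Robbins–Monro type [16]. To our knowledge, the $6/7$ law and the contrast between two and three kernels for this rule are new.

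## 5 Conclusion

With two kernels, CAKE's exploration rule removes the bias of its fixed bandwidth, at a price of order $T^{6/7}$ counterfactuals. With three kernels the bias remains. Pairwise, thinned histories address both issues on one feature.

These are asymptotic results for i.i.d. morsels and an uncapped buffer, and we ran no experiments. Several constants depend exponentially on $1/h^2$, so the linear regret in Theorem 4 can be very small. The results do not contradict the finite-workload measurements in [1]. We leave open whether Theorem 2 extends to curved boundaries, and we do not claim that the exponent $3/5$ is optimal.
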